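# Universality of Unbounded Kernels under Minimal Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universality and integral strict positive definiteness (i.s.p.d.) express that a reproducing kernel Hilbert space (RKHS) is large. For unbounded kernels with a separable RKHS, Cribeiro-Ramallo, Kalinke and Szabó recently proved that $L_p$-universality is equivalent to the i.s.p.d. property for every $p\in[1,\infty)$. Their theorem assumes a finite $p$-th moment of the norm of the feature map, which excludes many distributions whose $L_p$ space contains the RKHS. We extend it, without separability, to a scale of moment conditions that ends at this minimal requirement. We then determine all implications between the resulting notions, for all $p>0$. Under the minimal requirement, universality is independent of $p$ exactly on $[1,2]$, where it is equivalent to injectivity of the mean embedding on its whole domain. We also give a spectral criterion for tilted translation-invariant kernels, and Stein kernels that become universal at any prescribed exponent above $2$.

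## 1 INTRODUCTION

Kernel methods represent functions and probability measures in a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and their guarantees depend on the richness of this space (Steinwart and Christmann, 2008). Consistent learning calls for a *universal* kernel, whose RKHS approximates every target function. Testing calls for a *characteristic* or *integrally strictly positive definite* (i.s.p.d.) kernel, whose mean embedding distinguishes measures. For bounded kernels, the links between these properties are due to Fukumizu et al. (2009), Carmeli et al. (2010) and Sriperumbudur et al. (2011). Simon-Gabriel and Schölkopf (2018) give a general duality framework.

The closest work on unbounded kernels is that of Cribeiro-Ramallo, Kalinke and Szabó (2026), cited below as CKS. They call $K$ $L_p$-universal if $\mathcal H_K$ is dense in $L_p(\mathbb P)$ whenever $\int K(x,x)^{p/2}\,d\mathbb P(x)<\infty$. Their Theorems 7–8 treat separable $\mathcal H_K$ and $p\in[1,\infty)$. They show that $K$ is $L_p$-universal iff it is i.s.p.d. to the finite signed measures that integrate $\sqrt{K(x,x)}$. In particular, the notion does not depend on $p$.

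The question of density arises as soon as $\mathcal H_K\subseteq L_p(\mathbb P)$, a weaker condition characterized by Carmeli et al. (2006). For example, take $K(x,y)=e^{xy/2}$ and $\mathbb P=N(0,1)$. Then $\int K(x,x)\,d\mathbb P=\infty$. Yet $\mathcal H_K\subseteq L_2(\mathbb P)$, because $e^{-x^2/4}\mathcal H_K$ is a Gaussian RKHS and lies in $L_2(\mathbb R)$. Similarly, a mean embedding exists in Pettis' sense as soon as $\mathcal H_K\subseteq L_1(\mathbb P)$, and this is the domain used for Stein discrepancies by Barp et al. (2024). The theorem of CKS does not cover these measures.

We introduce $(p,s)$-universality, where $s\in[p,\infty]$ sets the strength of the moment condition. The case $s=\infty$ is the notion of CKS, and $s=p$ asks only for $\mathcal H_K\subseteq L_p(\mathbb P)$. Our **contributions** are the following.

(i) For all $p\ge1$ and all $s$, we characterize $(p,s)$-universality by an i.s.p.d. property that depends only on $\max(s,2)$. The main theorem of CKS is the case $s=\infty$ with $\mathcal H_K$ separable.

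(ii) For all $p>0$, we determine exactly which of these notions imply which.

(iii) We compute the criterion for tilted translation-invariant kernels and for a family of Stein kernels.

CKS change the density of a measure by an explicit function of $K(x,x)$. For $s<\infty$ the moment condition is not a condition on the diagonal, and we obtain the density from the factorization theorem of Maurey (1974) instead.

Section 2 fixes the notation and Section 3 states the results, which are summarized in Table 1. All proofs are in the supplement.

**Table 1:** Main results. Here $\wedge$ is the minimum and $\vee$ the maximum.

| Statement | Content | Constraint |
|---|---|---|
| Theorem 2 | $(p,s)$-universal $\Leftrightarrow$ $\mathcal P_b^{1,s\vee2}$-i.s.p.d. | $p\ge1$ |
| Theorem 4 | $(p,s)$-universal $\Rightarrow$ $(q,t)$-universal for all kernels iff $q\wedge1\le p\wedge1$ and $t\vee2\ge s\vee2$ | $p,q>0$ |
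| Theorem 6 | spectral criterion for $w(x)w(y)\psi(x-y)$ | $p\ge1$ |
| Proposition 7 | Stein kernels with any threshold above $2$ | $p\ge1$ |

## 2 NOTATIONS

**General:** We write $[d]=\{1,\dots,d\}$ and $1/\infty=0$. The conjugate exponent of $p\in[1,\infty]$ is $p'$. A pair $(p,s)$ is *admissible* if $0<p<\infty$ and $p\le s\le\infty$. For $0<p<\infty$ we put $\|f\|_{L_p(\nu)}=(\int|f|^p\,d\nu)^{1/p}$. When $p<1$, density in $L_p(\nu)$ refers to the metric $\int|f-g|^p\,d\nu$. The Fourier transform of $f$ is $\hat f$. The finite constant $C$ may change from line to line.

**Probability:** Let $\mathcal X$ be any non-empty measurable space and $\mathcal M_b$ the set of finite signed measures on it. The total variation of $\mathbb F\in\mathcal M_b$ is $|\mathbb F|=\mathbb F^++\mathbb F^-$. We say that $\mathbb F$ *annihilates* $W\subseteq L_1(|\mathbb F|)$ if $\int f\,d\mathbb F=0$ for all $f\in W$.

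**Reproducing kernel Hilbert space:** Let $K$ be a real kernel on $\mathcal X$, and let $\|\cdot\|$ be the norm of $\mathcal H_K$. Put
$$\kappa(x)=\sqrt{K(x,x)}=\sup_{\|h\|\le1}|h(x)|.$$
We assume only that $\kappa$ and all $K(\cdot,x)$ are measurable, so that every $h\in\mathcal H_K$ is measurable. For a finite family $\mathbf h=(h_i)$ in $\mathcal H_K$ and $0<s<\infty$, let
$$G_s(\mathbf h)(x)=\Big(\sum_i|h_i(x)|^s\Big)^{1/s},\qquad N_s(\mathbf h)=\Big(\sum_i\|h_i\|^s\Big)^{1/s}.$$

**Moment classes:** For admissible $(p,s)$ with $s<\infty$, let $\mathcal P_b^{p,s}$ consist of the $\mathbb F\in\mathcal M_b$ for which some $C$ satisfies
$$\|G_s(\mathbf h)\|_{L_p(|\mathbb F|)}\le C\,N_s(\mathbf h)\quad\text{for all finite families }\mathbf h.\tag{1}$$
In Banach space terminology, the inclusion $\mathcal H_K\to L_p(|\mathbb F|)$ is $s$-convex. For $s=\infty$ we take the class of CKS,
$$\mathcal P_b^{p,\infty}=\{\mathbb F\in\mathcal M_b:\kappa\in L_p(|\mathbb F|)\}.$$
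For separable $\mathcal H_K$, this is (1) with maxima in place of $\ell_s$ norms. Each class is a vector space, and it contains $\mathbb F^\pm$ along with $\mathbb F$. Its subset of probability measures is $\mathcal P_1^{p,s}$.

**Expressivity:** For $\mathbb F\in\mathcal P_b^{1,1}$, the mean embedding $\mu_K(\mathbb F)\in\mathcal H_K$ is defined by $\langle h,\mu_K(\mathbb F)\rangle=\int h\,d\mathbb F$. Thus
$$\mu_K(\mathbb F)(y)=\int K(x,y)\,d\mathbb F(x),\qquad\|\mu_K(\mathbb F)\|^2=\int\!\!\int K(x,y)\,d\mathbb F(x)\,d\mathbb F(y),$$
where the last integral is iterated. For $\mathscr F\subseteq\mathcal P_b^{1,1}$, the kernel is $\mathscr F$*-characteristic* if $\mu_K$ is injective on $\mathscr F$. It is $\mathscr F$*-i.s.p.d.* if the double integral is positive on $\mathscr F\setminus\{0\}$, that is, if no non-zero $\mathbb F\in\mathscr F$ annihilates $\mathcal H_K$.

We call $K$ $(p,s)$*-universal* if $\mathcal H_K$ is dense in $L_p(\mathbb P)$ for all $\mathbb P\in\mathcal P_1^{p,s}$. We say $L_p$*-universal* when $s=\infty$, and *fully* $L_p$*-universal* when $s=p$.

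## 3 RESULTS

We first describe how the moment classes depend on $s$. Call $K$ *finitely dominated* if $\kappa\le c+|h_1|+\dots+|h_m|$ for a constant $c$ and finitely many $h_j\in\mathcal H_K$. Sums of a bounded kernel and a finite-rank kernel are examples.

**Lemma 1** (Moment classes; see Appendix A.1). *Let $0<p<\infty$ and $p\le s<t\le\infty$.*

*(i) $\mathcal P_b^{p,t}\subseteq\mathcal P_b^{p,s}\subseteq\mathcal P_b^{p,p}=\{\mathbb F\in\mathcal M_b:\mathcal H_K\subseteq L_p(|\mathbb F|)\}$.*

*(ii) $\mathcal P_b^{p,s}=\mathcal P_b^{p,s\vee2}$.*

*(iii) If $K$ is finitely dominated, then $\mathcal P_b^{p,t}=\mathcal P_b^{p,s}$. Otherwise $\mathcal P_b^{p,t}\subsetneq\mathcal P_b^{p,s}$ whenever $s\ge2$.*

Full $L_p$-universality therefore means density in every $L_p(\mathbb P)$ that contains $\mathcal H_K$. Unless $K$ is finitely dominated, it concerns strictly more distributions than $L_p$-universality does.

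### 3.1 Universal, I.s.p.d., and Characteristic Properties

Our first theorem characterizes universality along the whole scale.

**Theorem 2** (Characterization of $(p,s)$-universality; see Appendix A.2). *Let $1\le p<\infty$ and $p\le s\le\infty$.*

*(i) $K$ is $(p,s)$-universal iff $K$ is $\mathcal P_b^{1,s\vee2}$-i.s.p.d.*

*(ii) $\mathcal H_K+\mathbb R$ is dense in $L_p(\mathbb P)$ for all $\mathbb P\in\mathcal P_1^{p,s}$ iff $K$ is $\mathcal P_1^{1,s\vee2}$-characteristic.*

**Remark 3.**

(a) **Relationship to existing results:** For $s=\infty$, part (i) is the equivalence of CKS (Theorems 7–8), now without separability. For bounded kernels and $p=2$, part (ii) is due to Fukumizu et al. (2009).

(b) **The largest domain:** By Lemma 1, $\mathcal P_b^{1,2}$ consists of all finite signed measures that have a mean embedding. So for each $p\in[1,2]$, full $L_p$-universality is equivalent to injectivity of $\mu_K$ on its whole domain. Likewise, the maximum mean discrepancy $\|\mu_K(\mathbb P)-\mu_K(\mathbb Q)\|$ is a metric on all embeddable probability measures iff $\mathcal H_K+\mathbb R$ is dense in every $L_2(\mathbb P)$ containing it.

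The next theorem shows that there are no further equivalences, and it includes the exponents below $1$.

**Theorem 4** (All implications; see Appendix A.3). *Let $(p,s)$ and $(q,t)$ be admissible. Every $(p,s)$-universal kernel, on every measurable space, is $(q,t)$-universal if and only if*
$$q\wedge1\le p\wedge1\qquad\text{and}\qquad t\vee2\ge s\vee2.\tag{2}$$
*When (2) fails, there is a counterexample on a countable discrete space.*

**Remark 5.**

(a) **The interval $[1,2]$:** For $p\ne q$, full $L_p$-universality and full $L_q$-universality are the same notion iff $p,q\in[1,2]$. This common notion implies all the others. The notion weakens strictly as $p$ increases from $2$, and also as $p$ decreases from $1$.

(b) **Sharpness of the theorem of CKS:** Their i.s.p.d. condition does not imply full $L_q$-universality for any $q>0$. Their equivalence also fails for every $p<1$. The proof shows that the latter happens already for bounded kernels.

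### 3.2 Tilted and Stein Kernels

For tilted translation-invariant kernels, the parameter $s$ becomes the exponent in Wiener's (1932) problem on the closure of translates.

**Theorem 6** (Spectral criterion; see Appendix A.4). *Let $\psi\ne0$ be a real continuous positive definite function on $\mathbb R^d$ with $|\psi(x)|\le C(1+\|x\|_2)^{-d-\varepsilon}$ for some $\varepsilon>0$. Let $w>0$ be continuous with $1/w\in L_2(\mathbb R^d)\cap L_\infty(\mathbb R^d)$. For admissible $(p,s)$ with $p\ge1$, the kernel $K(x,y)=w(x)w(y)\psi(x-y)$ is $(p,s)$-universal iff*

- *$\hat\psi>0$ almost everywhere, in the case $s\le2$;*
- *the translates of $\psi$ span a dense subspace of $L_s(\mathbb R^d)$, in the case $2<s<\infty$;*
- *$\hat\psi>0$ on a dense set, in the case $s=\infty$.*

The strict hierarchy above $2$ also occurs for smooth kernels on the line. Let $\beta>1/2$, $b(x)=(1+x^2)^{-\beta/2}$ and
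$$K_\beta(x,y)=e^{(x^2+y^2)/2}\,\partial_x\partial_y\big[b(x)b(y)e^{-(x-y)^2/2}\big].$$
This is the Langevin Stein kernel with target $\mathbb P_0=N(0,1)$ and base kernel $b(x)b(y)e^{xy}$.

**Proposition 7** (Stein kernels with a prescribed threshold; see Appendix A.5). *The mean embedding $\mu_{K_\beta}(\mathbb P_0)$ exists and is zero. For admissible $(p,s)$ with $p\ge1$, the kernel $K_\beta$ is $(p,s)$-universal iff $\beta\le1-1/(s\vee2)$.*

**Remark 8.**

(a) **The exponential kernel:** For $a>0$, take $w(x)=e^{a\|x\|_2^2/2}$ and $\psi(x)=e^{-a\|x\|_2^2/2}$. By Theorems 4 and 6, $e^{a\langle x,y\rangle}$ is fully $L_p$-universal for all $p>0$. This strengthens Remark 9(c) of CKS.

(b) **Two spectral conditions:** The condition for $s=\infty$ is the full-support criterion of Sriperumbudur et al. (2010). Positivity almost everywhere is Wiener's $L_2$ criterion, and Steinert et al. (2025) use it for density in $L_2$ of the volume measure. The two conditions differ when $\hat\psi\ge0$ is an even Schwartz function whose zero set is nowhere dense and has positive measure.

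(c) **Thresholds:** Let $p_0\in(2,\infty)$ and $\beta=1-1/p_0$. Among $p\ge1$, the kernel $K_\beta$ is fully $L_p$-universal exactly for $p\ge p_0$.

(d) **Universal Stein kernels:** Remark 9(b) of CKS excludes $L_p$-universal Stein kernels, with the embedding of the target understood as a Bochner integral. That convention matters. For $1/2<\beta\le1$, the kernel $K_\beta$ has a zero-mean Stein RKHS in the sense of Barp et al. (2024), and it is $L_p$-universal for all $p$.

## References

Barp, A., Simon-Gabriel, C.-J., Girolami, M., and Mackey, L. (2024). Targeted separation and convergence with kernel discrepancies. *JMLR* 25(378):1–50.

Carmeli, C., De Vito, E., and Toigo, A. (2006). Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications* 4:377–408.

Carmeli, C., De Vito, E., Toigo, A., and Umanità, V. (2010). Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications* 8:19–61.

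Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. (2026). Unbounded characteristic and universal kernels. arXiv:2610.09731.

Fukumizu, K., Bach, F., and Jordan, M. (2009). Kernel dimension reduction in regression. *Annals of Statistics* 37:1871–1905.

Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Mathematica* 70:231–283.

Maurey, B. (1974). *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS* 49:237–323.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8:273–303.

Simon-Gabriel, C.-J. and Schölkopf, B. (2018). Kernel distribution embeddings: Universal kernels, characteristic kernels and kernel metrics on distributions. *JMLR* 19(44):1–29.

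Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. *JMLR* 11:1517–1561.

Sriperumbudur, B., Fukumizu, K., and Lanckriet, G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12:2389–2410.

Steinert, F., Said, S., and Mostajeran, C. (2025). Universal kernels via harmonic analysis on Riemannian symmetric spaces. arXiv:2506.19245.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Wiener, N. (1932). Tauberian theorems. *Annals of Mathematics* 33:1–100.

---

# Supplementary Materials

## A PROOFS

The proofs use the auxiliary lemmas of Appendix B and the external results of Appendix C.

### A.1 Proof of Lemma 1

**Part (i).** For $s=p$, inequality (1) is equivalent to $\|h\|_{L_p(|\mathbb F|)}\le C\|h\|$ for all $h$. By the closed graph theorem for complete metrizable vector spaces, this is equivalent to $\mathcal H_K\subseteq L_p(|\mathbb F|)$. The graph is closed because convergence in $\mathcal H_K$ implies pointwise convergence.

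For the inclusions, take non-zero $h_i$ with $N_s(\mathbf h)=1$. Put $\lambda_i=\|h_i\|^s$ and $u_i=h_i/\|h_i\|$. Since $\sum_i\lambda_i=1$,
$$G_s(\mathbf h)=\Big(\sum_i\lambda_i|u_i|^s\Big)^{1/s}\le\kappa.$$
This settles $t=\infty$. For $t<\infty$, Jensen's inequality gives $G_s(\mathbf h)\le G_t(\tilde{\mathbf h})$, where $\tilde h_i=\lambda_i^{1/t}u_i$ and $N_t(\tilde{\mathbf h})=1$. So the classes decrease in their second index.

**Part (ii).** By (i), it suffices to prove $\mathcal P_b^{p,p}\subseteq\mathcal P_b^{p,2}$ for $p<2$. We use the classical Gaussian averaging argument. Let $\xi_i$ be independent standard normal variables and $\mathbb F\in\mathcal P_b^{p,p}$. Then
$$\mathbb E|\xi_1|^p\int G_2(\mathbf h)^p\,d|\mathbb F|\overset{(a)}=\mathbb E\int\Big|\sum_i\xi_ih_i\Big|^pd|\mathbb F|\overset{(b)}\le C\,\mathbb E\Big\|\sum_i\xi_ih_i\Big\|^p\overset{(c)}\le C\,N_2(\mathbf h)^p.$$
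Here (a) uses Tonelli's theorem and the fact that $\sum_i\xi_ih_i(x)$ is centered normal with variance $G_2(\mathbf h)(x)^2$. Step (b) is the assumption on $\mathbb F$, and (c) is Jensen's inequality.

**Part (iii).** If $K$ is finitely dominated, then $\mathcal H_K\subseteq L_p(|\mathbb F|)$ implies $\kappa\in L_p(|\mathbb F|)$. All classes then coincide by (i).

Otherwise we can choose $x_1,x_2,\dots$ inductively so that
$$\kappa(x_n)>2^n+4^n\sum_{m<n}|u_m(x_n)|,\qquad u_m:=K(\cdot,x_m)/\kappa(x_m).$$
Dividing by $\kappa(x_n)$ gives $\sum_{m<n}|\langle u_m,u_n\rangle|<4^{-n}$. The Gram matrix of the unit vectors $u_n$ therefore has absolute row sums at most $2$.

The sets $Q_n=\{x:K(\cdot,x)=K(\cdot,x_n)\}$ are disjoint. Each is measurable, being the zero set of $\kappa^2-2K(\cdot,x_n)+\kappa(x_n)^2$. On $Q_n$ we have $h/\kappa=\langle h,u_n\rangle$ and $u_n=\kappa$. By Lemma B.3, Lemma B.2 applies with $w=\kappa$ and $h_n=u_n$.

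Let $s\ge2$, $1/\rho=1/p-1/t$ and $1/r=1/p-1/s$, so that $\rho<r\le\infty$. The measure
$$\nu=\sum_n\big(n^{-1/\rho}/\kappa(x_n)\big)^p\,\delta_{x_n}$$
is finite. Its sequence in Lemma B.2 is $m_n=n^{-1/\rho}$, which lies in $\ell_r\setminus\ell_\rho$. Hence $\nu\in\mathcal P_b^{p,s}\setminus\mathcal P_b^{p,t}$. ∎

### A.2 Proof of Theorem 2

Let $W$ be $\mathcal H_K$ or $\mathcal H_K+\mathbb R$. We show that $W$ is dense in $L_p(\mathbb P)$ for all $\mathbb P\in\mathcal P_1^{p,s}$ iff no non-zero $\mathbb F\in\mathcal P_b^{1,s}$ annihilates $W$.

**($\Longrightarrow$)** Suppose that a non-zero $\mathbb F\in\mathcal P_b^{1,s}$ annihilates $W$. Lemma B.1, with $q=1$ and $\nu=|\mathbb F|$, yields $\mathbb P\in\mathcal P_1^{p,s}$ such that
$$|\mathbb F(A)|=\Big|\int(1_A-f)\,d\mathbb F\Big|\le C\|1_A-f\|_{L_p(\mathbb P)}$$
for all measurable $A$ and all $f\in W$. Choosing $A$ with $\mathbb F(A)\ne0$ shows that $W$ is not dense in $L_p(\mathbb P)$.

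**($\Longleftarrow$)** Suppose that $W$ is not dense in $L_p(\mathbb P)$ for some $\mathbb P\in\mathcal P_1^{p,s}$. By the Hahn–Banach theorem there is a non-zero $g\in L_{p'}(\mathbb P)$ such that $\mathbb F=g\mathbb P$ annihilates $W$. Hölder's inequality gives
$$\|f\|_{L_1(|\mathbb F|)}\le\|g\|_{L_{p'}(\mathbb P)}\|f\|_{L_p(\mathbb P)}.$$
Taking $f=G_s(\mathbf h)$, or $f=\kappa$ if $s=\infty$, shows that $\mathbb F\in\mathcal P_b^{1,s}$.

**Conclusion.** By Lemma 1(ii), $\mathcal P_b^{1,s}=\mathcal P_b^{1,s\vee2}$, so the choice $W=\mathcal H_K$ proves (i). A measure $\mathbb F$ in this class annihilates $\mathcal H_K+\mathbb R$ iff $\mathbb F(\mathcal X)=0$ and $\mu_K(\mathbb F)=0$. By the Jordan decomposition, the non-zero measures of total mass zero in the class are exactly the positive multiples of differences of two distinct members of $\mathcal P_1^{1,s\vee2}$. This proves (ii). ∎

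### A.3 Proof of Theorem 4

A kernel is $(p,s)$-universal iff it is $(p\wedge1,s\vee2)$-universal. For $p\ge1$ this follows from Theorem 2, and for $p<1$ from Lemma 1(ii). We may therefore assume $p,q\in(0,1]$ and $s,t\in[2,\infty]$.

**Sufficiency ($q\le p$ and $t\ge s$).** Let $K$ be $(p,s)$-universal and $\mathbb Q\in\mathcal P_1^{q,t}\subseteq\mathcal P_1^{q,s}$. Lemma B.1 gives $\mathbb P\in\mathcal P_1^{p,s}$ with $\|f\|_{L_q(\mathbb Q)}\le C\|f\|_{L_p(\mathbb P)}$. Every bounded measurable function is approximated by $\mathcal H_K$ in $L_p(\mathbb P)$, hence also in $L_q(\mathbb Q)$. Bounded functions are dense in $L_q(\mathbb Q)$, so $K$ is $(q,t)$-universal.

**Counterexample when $q>p$.** We use the familiar fact that the null space of a discontinuous linear functional is dense. Let $\mathcal X=\{1,2,\dots\}$ and $a_n=n^{-1/p}$, so that $a\in\ell_q\subseteq\ell_2$. Define
$$\mathcal H_K=\Big\{h\in\ell_2:\sum_na_nh(n)=0\Big\}$$
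with the $\ell_2$ norm. Then $\kappa\le1$, so every probability measure belongs to every moment class.

Let $\mathbb P$ be any probability measure. Let $f$ be finitely supported and put $c=\sum_ma_mf(m)$. Then $h=f-(c/a_n)1_{\{n\}}$ lies in $\mathcal H_K$ for each $n$, and
$$\int|f-h|^p\,d\mathbb P=|c|^p\,n\,\mathbb P(\{n\}).$$
The infimum over $n$ is zero because $\sum_n1/n=\infty$. Finitely supported functions are dense in $L_p(\mathbb P)$, so $K$ is $(p,s)$-universal.

On the other hand, $a_1=1$ and $q\le1$, so every $h\in\mathcal H_K$ satisfies
$$1=\Big|\sum_na_n(1_{\{1\}}-h)(n)\Big|^q\le\sum_na_n^q\,|(1_{\{1\}}-h)(n)|^q.$$
Hence $\mathcal H_K$ is not dense in $L_q(\mathbb Q)$ for $\mathbb Q(\{n\})\propto a_n^q$, and $K$ is not $(q,t)$-universal.

**Counterexample when $t<s$.** Now $2\le t<\infty$. We construct a kernel that is $(1,s)$-universal but not $(q,t)$-universal. By the sufficiency part, it is also $(p,s)$-universal. The blocks below combine an $\ell_2$ norm with an $\ell_t$ norm, an idea taken from the spaces of Rosenthal (1970).

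Let $A_q$ and $B_t$ be the constants of Theorem C.2. For $j\ge1$ put $\pi_j=2^{-j-1}$ and $\eta_j=A_q\pi_j^{1/q}$. Since $1/s<1/t$, we can choose positive integers $d_j$ with
$$d_j^{1/s-1/t}\le\eta_j/j.\tag{3}$$
Let $D_j=\{j\}\times[d_j]\times\{-1,1\}^{d_j}$ and $\mathcal X=\{o\}\cup\bigcup_jD_j$, where $o$ is an extra point. Let $\mathbb Q$ give mass $1/2$ to $o$ and spread mass $\pi_j$ uniformly over $D_j$. Fix a sequence $(z_j)$ that visits each point of $\mathcal X$ infinitely often.

Let $E$ be the Hilbert sum of the spaces $\mathbb R^{d_j+1}$. Write $a\in E$ as $a=(a_j)_j$ with $a_j=(a_{j,0},\dots,a_{j,d_j})$. Define functions on $\mathcal X$ by $(Va)(o)=0$ and
$$(Va)(j,i,\epsilon)=a_{j,0}+\sum_{l=1}^{d_j}a_{j,l}\epsilon_l+d_j^{1/t}a_{j,i}\epsilon_i,\qquad Ra=\sum_j\eta_ja_{j,0}1_{\{z_j\}}.$$
We have $|Ra|\le\|\eta\|_{\ell_2}\|a\|_E$ pointwise, so each map $a\mapsto(Va+Ra)(x)$ is a bounded linear functional on $E$. By Theorem C.3, $\mathcal H_K=(V+R)E$ is an RKHS with the quotient norm.

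*Step 1: $\mathbb Q\in\mathcal P_1^{q,t}$.* Consider the uniform distribution on $D_j$. By Theorem C.2, the first two terms of $Va$ together have $L_t$ norm at most $B_t\|a_j\|_2$. The last term has $L_t$ norm $(\sum_{i\ge1}|a_{j,i}|^t)^{1/t}\le\|a_j\|_2$. Therefore
$$\|Va+Ra\|_{L_t(\mathbb Q)}\le(B_t+1+\|\eta\|_{\ell_2})\|a\|_E.$$
Taking the infimum over the representations of $h$ gives $\|h\|_{L_t(\mathbb Q)}\le C\|h\|$. Hence
$$\|G_t(\mathbf h)\|_{L_q(\mathbb Q)}\le\|G_t(\mathbf h)\|_{L_t(\mathbb Q)}\le C\,N_t(\mathbf h).$$

*Step 2: $\mathcal H_K$ is not dense in $L_q(\mathbb Q)$.* For fixed $(j,i)$, the function $Va$ is affine in $\epsilon$. Its coefficient vector is $a_j$ with one entry multiplied by $1+d_j^{1/t}$, so it has Euclidean norm at least $\|a_j\|_2$. Thus
$$\int|Ra|^q\,d\mathbb Q\overset{(a)}\le\sum_j\eta_j^q|a_{j,0}|^q\le\sum_j\pi_jA_q^q\|a_j\|_2^q\overset{(b)}\le\int|Va|^q\,d\mathbb Q<\infty,$$
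where (a) uses $q\le1$ and (b) is Theorem C.2. Since $(Va)(o)=0$, it follows for every $a\in E$ that
$$\int|Va+Ra-1_{\{o\}}|^q\,d\mathbb Q\ge\int|Va-1_{\{o\}}|^q\,d\mathbb Q-\int|Ra|^q\,d\mathbb Q\ge\tfrac12.$$
By Step 1, $K$ is not $(q,t)$-universal.

*Step 3: $K$ is $(1,s)$-universal.* Let $\mathbb F\in\mathcal P_b^{1,s}$ annihilate $\mathcal H_K$. Let $h_{j,l}$ be the image under $V+R$ of the unit coordinate vector with index $(j,l)$, so that $\|h_{j,l}\|\le1$.

We have $|h_{j,i}(j,i,\epsilon)|=1+d_j^{1/t}$, so $\max_{l\in[d_j]}|h_{j,l}|\ge d_j^{1/t}$ on $D_j$. If $s<\infty$, apply (1) to the family $(h_{j,l})_{l\in[d_j]}$. If $s=\infty$, use $\kappa\in L_1(|\mathbb F|)$. In both cases
$$d_j^{1/t}\,|\mathbb F|(D_j)\le C\,d_j^{1/s}$$
with $C$ independent of $j$. By (3), $|\mathbb F|(D_j)\le C\eta_j/j$.

Now $h_{j,0}=1_{D_j}+\eta_j1_{\{z_j\}}$ has $\mathbb F$-integral zero, so
$$|\mathbb F(\{z_j\})|=|\mathbb F(D_j)|/\eta_j\le C/j.$$
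Each point of $\mathcal X$ equals $z_j$ for infinitely many $j$. Hence $\mathbb F=0$, and Theorem 2 shows that $K$ is $(1,s)$-universal. ∎

### A.4 Proof of Theorem 6

Put $\sigma=s\vee2$. Choose $\delta>0$ with $\psi\ge\psi(0)/2>0$ on $[0,\delta]^d$, and let $Q_n=\delta n+[0,\delta)^d$ for $n\in\mathbb Z^d$.

The vectors $u_x=K(\cdot,x)/w(x)$ satisfy $\langle h,u_x\rangle=h(x)/w(x)$ and $\langle u_x,u_y\rangle=\psi(x-y)$. So Lemma B.3 gives condition (a) of Lemma B.2. Condition (b) holds with $h_n=2u_{\delta n}/\psi(0)$. Thus, for $\mathbb F\in\mathcal M_b$,
$$\mathbb F\in\mathcal P_b^{1,\sigma}\iff m\in\ell_{\sigma'},\qquad m_n=\int_{Q_n}w\,d|\mathbb F|.\tag{4}$$
For such $\mathbb F$ we have $\mu_K(\mathbb F)=w\cdot(\psi*\nu)$, where $\nu=w\mathbb F$ is locally finite. We claim that $K$ fails to be $\mathcal P_b^{1,\sigma}$-i.s.p.d. iff
$$\psi*f=0\quad\text{for some non-zero }f\in L_{\sigma'}(\mathbb R^d).\tag{5}$$

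Given such an $f$, let $d\mathbb F=(f/w)\,dx$. This measure is finite because $1/w\in L_\sigma(\mathbb R^d)$. By Hölder's inequality, the sequence $m_n=\int_{Q_n}|f|$ lies in $\ell_{\sigma'}$. So $\mathbb F\in\mathcal P_b^{1,\sigma}\setminus\{0\}$ by (4), and $\mu_K(\mathbb F)=0$.

Conversely, let $\mathbb F\in\mathcal P_b^{1,\sigma}\setminus\{0\}$ have $\mu_K(\mathbb F)=0$. Choose a compactly supported continuous $\phi$ with $f:=\phi*\nu\ne0$. For some $M$ independent of $n$,
$$|f|\le\|\phi\|_\infty\sum_{\|k\|_2\le M}m_{n+k}\quad\text{on }Q_n,$$
so $f\in L_{\sigma'}(\mathbb R^d)$. The function $|\psi|*|\nu|$ is bounded, by the boundedness of $m$ and the decay of $\psi$. Fubini's theorem therefore gives $\psi*f=\phi*(\psi*\nu)=0$. This proves the claim.

By Theorem 2, it remains to rewrite (5). Since $\psi$ is real, allowing complex $f$ does not change the condition. Recall that $\hat\psi$ is continuous and non-negative, and let $Z$ be its zero set.

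- If $\sigma=2$, then (5) reads $\hat\psi\hat f=0$ for a non-zero $\hat f\in L_2$. This is possible iff $Z$ has positive measure.
- If $2<\sigma<\infty$, then (5) says that a non-zero functional on $L_\sigma(\mathbb R^d)$ vanishes on all translates of the even function $\psi$. By the Hahn–Banach theorem, this holds iff their span is not dense.
- If $\sigma=\infty$, then $f\in L_1$ and $\hat f$ is continuous, so (5) forces $Z$ to have an interior point. Conversely, if $Z$ has an interior point, take for $\hat f$ a smooth bump supported in $Z$. ∎

### A.5 Proof of Proposition 7

Let $\gamma(x)=e^{-x^2/2}$ and let $\mathcal G$ be the RKHS of $\gamma(x-y)$. Its elements are bounded and smooth. By the reproducing property for derivatives (Steinwart and Christmann, 2008, Section 4.3), the functions $v_y(x)=(x-y)\gamma(x-y)$ lie in $\mathcal G$ and satisfy
$$g'(y)=\langle g,v_y\rangle_{\mathcal G},\qquad\langle v_x,v_y\rangle_{\mathcal G}=-\gamma''(x-y).$$
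So $x\mapsto e^{x^2/2}[b'(x)\gamma(\cdot-x)+b(x)v_x]$ is a feature map of $K_\beta$. By Theorem C.3, $\mathcal H_{K_\beta}=T\mathcal G$ with the quotient norm, where
$$Tg=e^{x^2/2}(bg)'=w\cdot\big(g'+(b'/b)g\big),\qquad w=e^{x^2/2}b,\qquad|b'/b|\le\beta.$$

**The moment classes.** Choose $\delta>0$ with $(1-u^2-\beta u)\gamma(u)\ge1/2$ for $u\in[0,\delta]$. Let $Q_n=[\delta n,\delta(n+1))$ for $n\in\mathbb Z$. Lemma B.3, applied to $\gamma(\cdot-x)$ and to $v_x$, gives condition (a) of Lemma B.2. By the choice of $\delta$, condition (b) holds with $h_n=2Tv_{\delta n}$. So (4) is valid for all $\sigma\in[2,\infty]$.

For $\mathbb P_0$, the number $m_n=(2\pi)^{-1/2}\int_{Q_n}b$ is comparable to $(1+|n|)^{-\beta}$. Hence
$$\mathbb P_0\in\mathcal P_b^{1,\sigma}\iff\beta>1-1/\sigma.\tag{6}$$
This holds for $\sigma=2$, so $\mathbb P_0$ has a mean embedding. The embedding is zero, because $bg$ vanishes at infinity and
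$$\int Tg\,d\mathbb P_0=(2\pi)^{-1/2}\int(bg)'\,dx=0.$$

**The annihilator.** Let $\mathbb F\in\mathcal P_b^{1,2}$ annihilate $\mathcal H_{K_\beta}$, and put $\nu=e^{x^2/2}\mathbb F$. By (4), the integrals $\int_{Q_n}b\,d|\nu|$ are bounded. So $\nu$ and $S=b\nu'$ are tempered distributions. For every $y$,
$$(S*\gamma)(y)=-\int\big(b\,\gamma(\cdot-y)\big)'\,d\nu=-\int T[\gamma(\cdot-y)]\,d\mathbb F=0.$$
Thus $\hat\gamma\hat S=0$. As $\hat\gamma$ is smooth and has no zeros, $S=0$. As $b$ is smooth and positive, $\nu'=0$. Hence $\nu$ is a multiple of Lebesgue measure, and $\mathbb F$ is a multiple of $\mathbb P_0$.

It follows that $K_\beta$ is $\mathcal P_b^{1,\sigma}$-i.s.p.d. iff $\mathbb P_0\notin\mathcal P_b^{1,\sigma}$. Theorem 2 and (6), with $\sigma=s\vee2$, finish the proof. ∎

## B AUXILIARY RESULTS

Lemma B.1 raises the exponent of integrability while keeping $s$ fixed. Its case $q=1$, $s=\infty$ is essentially the construction in Theorem 8 of CKS. Its case $q=1$, $p=s=2$, combined with Lemma 1(ii), is a form of Grothendieck's factorization (see Pisier, 2012). Lemmas B.2 and B.3 serve to compute the moment classes.

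**Lemma B.1** (Change of density). *Let $(p,s)$ be admissible and $0<q\le p$. Let $\nu\in\mathcal P_b^{q,s}$ be non-negative and non-zero. Then there are $\mathbb P\in\mathcal P_1^{p,s}$ and $C$ such that $\|f\|_{L_q(\nu)}\le C\|f\|_{L_p(\mathbb P)}$ for all measurable $f$.*

*Proof.* If $q=p$, normalize $\nu$. Now let $q<p$. We first define a function $u\ge1$ in $L_1(\nu)$, and write $\lambda=u\nu$ for the resulting finite measure.

If $s=\infty$, take $u=(1+\kappa)^q$. Then $\kappa u^{-1/q}\le1$.

If $s<\infty$, let $1/r=1/q-1/s$. By (1), Theorem C.1 applies to the unit ball of $\mathcal H_K$. It gives a non-negative $g\in L_r(\nu)$ with $\|h/g\|_{L_s(\nu)}\le C\|h\|$ for all $h\in\mathcal H_K$. Take $u=(1+g)^r$. Since $r(1-s/q)=-s$,
$$\|hu^{-1/q}\|_{L_s(\lambda)}=\|h/(1+g)\|_{L_s(\nu)}\le C\|h\|.\tag{7}$$

In both cases put $\tilde\nu=u^{1-p/q}\nu$. This measure is non-zero, and it is finite because $u\ge1$. For every measurable $f$,
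$$\|f\|_{L_q(\nu)}=\|fu^{-1/q}\|_{L_q(\lambda)},\qquad\|f\|_{L_p(\tilde\nu)}=\|fu^{-1/q}\|_{L_p(\lambda)}.\tag{8}$$
As $\lambda$ is finite, (8) gives $\|f\|_{L_q(\nu)}\le C\|f\|_{L_p(\tilde\nu)}$.

If $s=\infty$, (8) also gives $\kappa\in L_p(\tilde\nu)$. If $s<\infty$, then $p\le s$, (8) and (7) give
$$\|G_s(\mathbf h)\|_{L_p(\tilde\nu)}\le C\|G_s(\mathbf h)u^{-1/q}\|_{L_s(\lambda)}=C\Big(\sum_i\|h_iu^{-1/q}\|_{L_s(\lambda)}^s\Big)^{1/s}\le C\,N_s(\mathbf h).$$
So $\mathbb P=\tilde\nu/\tilde\nu(\mathcal X)$ has the required properties. ∎

**Lemma B.2** (Moment classes as sequence spaces). *Let $(Q_n)$ be a countable family of disjoint non-empty measurable sets, and let $w>0$ be measurable on their union. Assume that*

*(a) $\sum_n\sup_{Q_n}|h/w|^2\le C\|h\|^2$ for all $h\in\mathcal H_K$;*

*(b) some norm-bounded family $(h_n)$ in $\mathcal H_K$ satisfies $|h_n|\ge w$ on $Q_n$.*

*Let $(p,s)$ be admissible with $s\ge2$, and put $1/r=1/p-1/s$. Let $\mathbb F\in\mathcal M_b$ be concentrated on $\bigcup_nQ_n$, and put $m_n=(\int_{Q_n}w^p\,d|\mathbb F|)^{1/p}$. Then $\mathbb F\in\mathcal P_b^{p,s}$ iff $m\in\ell_r$.*

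*Proof.* By (a) and (b), $\kappa$ is comparable to $w$ on $\bigcup_nQ_n$. This settles $s=\infty$, where $r=p$.

Let $s<\infty$ and $\tau_n(h)=\sup_{Q_n}|h/w|$. Since $s\ge2$, (a) gives $\sum_n\tau_n(h)^s\le C\|h\|^s$. If $m\in\ell_r$, Hölder's inequality yields
$$\|G_s(\mathbf h)\|_{L_p(|\mathbb F|)}\le\Big[\sum_nm_n^p\Big(\sum_i\tau_n(h_i)^s\Big)^{p/s}\Big]^{1/p}\le\|m\|_{\ell_r}\Big(\sum_{i,n}\tau_n(h_i)^s\Big)^{1/s}\le C\,N_s(\mathbf h).$$

Conversely, apply (1) to the family $(c_nh_n)$ with $c$ finitely supported. By (b), $\|(m_nc_n)\|_{\ell_p}\le C\|c\|_{\ell_s}$. In particular $m$ is bounded, which settles $s=p$. If $s>p$, take $c_n=m_n^{r/s}$ on a finite set $J$. This gives $(\sum_{n\in J}m_n^r)^{1/r}\le C$ uniformly in $J$. ∎

**Lemma B.3** (Schur's test). *If vectors $u_n$ in a Hilbert space satisfy $\sup_n\sum_m|\langle u_m,u_n\rangle|\le M$, then $\sum_n\langle h,u_n\rangle^2\le M\|h\|^2$ for all $h$.*

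*In particular, let $(u_x)_{x\in\mathbb R^d}$ satisfy $|\langle u_x,u_y\rangle|\le C(1+\|x-y\|_2)^{-d-\varepsilon}$ for some $\varepsilon>0$. Let $\delta>0$ and $Q_n=\delta n+[0,\delta)^d$ for $n\in\mathbb Z^d$. Then*
$$\sum_n\sup_{x\in Q_n}\langle h,u_x\rangle^2\le C_\delta\|h\|^2.$$

*Proof.* The inequality $|c_mc_n|\le(c_m^2+c_n^2)/2$ gives $\|\sum c_nu_n\|^2\le M\sum c_n^2$ for finite sums. With $c_n=\langle h,u_n\rangle$ on a finite set of indices,
$$\sum c_n^2=\Big\langle h,\sum c_nu_n\Big\rangle\le\|h\|\Big(M\sum c_n^2\Big)^{1/2}.$$
This proves the first claim. For the second, apply it to $(u_{x_n})$ with arbitrary $x_n\in Q_n$. The row sums are bounded independently of the choice of the $x_n$. ∎

## C EXTERNAL RESULTS

**Theorem C.1** (Factorization; Maurey, 1974, Théorème 2). *Let $\nu$ be a finite non-negative measure, $0<q<s<\infty$ and $1/r=1/q-1/s$. Let $(f_i)_{i\in I}$ be any family in $L_q(\nu)$ such that*
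$$\Big\|\Big(\sum_i|\alpha_if_i|^s\Big)^{1/s}\Big\|_{L_q(\nu)}\le C\Big(\sum_i|\alpha_i|^s\Big)^{1/s}$$
*for all finitely supported real $(\alpha_i)$. Then there is a measurable $g\ge0$ with $\int g^r\,d\nu\le1$ and $\|f_i/g\|_{L_s(\nu)}\le C$ for all $i$, where $0/0=0$.*

**Theorem C.2** (Khintchine's inequality; see Haagerup, 1981). *For $0<u<\infty$ there are $A_u,B_u\in(0,\infty)$ such that, for all $d$, all $c\in\mathbb R^{d+1}$ and independent uniform signs $\epsilon_l$,*
$$A_u\|c\|_2\le\Big(\mathbb E\Big|c_0+\sum_{l=1}^dc_l\epsilon_l\Big|^u\Big)^{1/u}\le B_u\|c\|_2.$$
This form with a constant term follows from the usual one by multiplying the sum by a further independent sign.

**Theorem C.3** (RKHS of a feature map; Steinwart and Christmann, 2008, Theorem 4.21). *Let $E$ be a Hilbert space, $\Phi:\mathcal X\to E$, $K(x,y)=\langle\Phi(x),\Phi(y)\rangle_E$ and $(Ta)(x)=\langle a,\Phi(x)\rangle_E$. Then $\mathcal H_K=TE$ and $\|h\|=\inf\{\|a\|_E:Ta=h\}$.*
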